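\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Da}{\Delta_{\mathrm{all}}}
\newcommand{\Do}{\Delta_{\mathrm{one}}}
\newcommand{\xa}{x_{\mathrm{all}}}
\newcommand{\xo}{x_{\mathrm{one}}}
\newcommand{\xc}{x_{\mathrm{com}}}
\newcommand{\eps}{\varepsilon}

\title{Information Theoretic Limits of Finding the Isolated Nodes\\ in Sub-hypergraph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
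\maketitle

\begin{abstract}
The $m$-uniform sub-hypergraph stochastic block model has $r$ communities of size $k$ and $s$ isolated nodes. We ask when the isolated nodes can be identified, whether or not the communities can. For weights with bounded log-likelihood ratio, we find the sharp threshold for every fixed $m$ and any growth of $r$ and $s$. It can lie strictly below the threshold for exact recovery. For weak binary signals this requires $rs<n^{3-2\sqrt2}$. In a second regime, the threshold is set by chains of reassigned nodes whose length diverges at the threshold. There the optimal error is discontinuous: it can jump from missing no isolated node to missing almost all of them, although almost all nodes can be clustered correctly on both sides.
\end{abstract}

\section{Introduction}
Many networks contain nodes that belong to no community. In anomaly detection these nodes are the object of the search, and in data cleaning they must be removed before further analysis. In neither case does the user need to know which community each remaining node belongs to.

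Liang, Ke and Honorio \cite{LKH} introduced the $m$-uniform sub-hypergraph stochastic block model ($m$-ShSBM) to describe such data, extending the graph model of \cite{CX}. Of the $n$ nodes, $rk$ form $r$ communities of size $k$. They are the \emph{members} of the sub-hypergraph. The other $s=n-rk$ nodes are \emph{isolated}. The weight of a hyperedge has law $P$ if it lies inside a community and law $Q$ otherwise.

Earlier work on this model concerns the whole partition. \cite{CX,LKH} bounded the exact recovery threshold without sharp constants. \cite{HWX,YS} found sharp constants for one community, where finding the isolated nodes is the same as finding the community. \cite{ABH,ZZ,KBG} found sharp constants without isolated nodes. \cite{CL} allowed outliers, but aimed to cluster the other nodes. This leaves two questions.
\begin{itemize}
\item (i) When can the sub-hypergraph be separated exactly from the isolated nodes? Is this ever possible when its communities cannot be recovered exactly?
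\item (ii) The isolated nodes have the same law whatever the partition is. Can confusion \emph{between communities} nevertheless hide them?
\end{itemize}

We answer both. Consider a member whose connections to its community happen to be weak. It looks like an isolated node, but it can be recognized by counting, since its community would otherwise be one node short. We show that counting stops working as soon as a polynomially small fraction of the members are ambiguous between two communities. Chains of such members then move a vacancy from a typical community to any other at almost no cost in likelihood.

The result is simplest for binary hypergraphs with $|p-q|\ll q(1-q)$. Let $r$, $k$, $s$ have orders $n^\rho$, $n^\kappa$, $n^\sigma$, fix $m$, and let $\binom{k-1}{m-1}\KL(P|Q)\sim x\log n$. The isolated nodes can be found above, and not below,
\[
x=\max\Big\{m(1-\kappa),\ \operatorname{median}\Big(\max_{0\le\tau\le\rho}(\sqrt{\kappa+\tau}+\sqrt{\sigma+\rho-\tau})^2,\ 2(\kappa+\rho),\ (\sqrt{\kappa+\rho}+\sqrt{\sigma+\rho})^2\Big)\Big\}.
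\]
Replacing the median by the maximum gives the threshold for exact recovery. As in \cite{LKH}, these limits are statistical, and our algorithm uses exhaustive search.

\section{Preliminaries}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\log_+z=\max\{\log z,0\}$. An event holds w.h.p.\ if its probability tends to $1$, and $o_P(1)$ is a term that tends to $0$ in probability. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\subsection{Definitions}
Let $Y$ be the set of $y\in[r+1]^n$ in which each label $a\in[r]$ occurs $k$ times. Let $C_a(y)$ be the set of nodes with label $a$, and let $O(y)=C_{r+1}(y)$. An $m$-set is \emph{planted} under $y$ if it lies in $C_a(y)$ for some $a\in[r]$.

\begin{definition}[$m$-ShSBM \cite{LKH}]
Draw $y^*$ uniformly from $Y$. Given $y^*$, the weights $\A_e$ of the $m$-sets $e\subseteq[n]$ are independent, with law $P$ if $e$ is planted and law $Q$ otherwise.
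\end{definition}

Write $C_a^*=C_a(y^*)$ and $O^*=O(y^*)$, and put
\[
L=\log\frac{dP}{dQ},\quad L_e=L(\A_e),\quad L(T)=\sum_{e\subseteq T,\,|e|=m}L_e,\quad I=\KL(P|Q),\quad D=\binom{k-1}{m-1}.
\]
Let $\QQ$ be the law under which all weights are independent with law $Q$. The likelihood of $y$ relative to $\QQ$ is $\Lk(y)=\exp\sum_{a\le r}L(C_a(y))$. All parameters may vary with $n$, subject to the following standing assumption.

\begin{assumption}\label{as}
We have $r\ge2$, $s\ge1$, $2\le m=o(\log n)$, and $|L|\le B$ for a constant $B$. The limits
\[
(\rho,\kappa,\sigma,\gamma,x)=\lim\frac{(\log r,\ \log k,\ \log s,\ m\log(n/k),\ DI)}{\log n},\qquad
\Psi(\lambda)=\lim\frac{D\log\E_Qe^{\lambda L}}{\log n}\quad(\lambda\in\mathbb R)
\]
exist and are finite, and $x>0$.
\end{assumption}

Note that $\max\{\kappa+\rho,\sigma\}=1$, and that $\gamma=m(1-\kappa)$ for fixed $m$. For $P=\mathrm{Ber}(p)$ and $Q=\mathrm{Ber}(q)$, the bound on $L$ says that $p\asymp q$ and $1-p\asymp1-q$, as in the binary results of \cite{HWX,YS}.

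A \emph{$P$-score} (or \emph{$Q$-score}) is a sum of $(1+o(1))D$ independent copies of $L$ under $P$ (or $Q$). It measures how strongly a node is attached to its own community (or to another one). For $z\ge0$ let
\[
\theta^+(z)=\inf_{\lambda>0}\frac{z+\Psi(\lambda)}{\lambda},\qquad
\theta^-(z)=-\inf_{\lambda>0}\frac{z+\Psi(1-\lambda)}{\lambda}.
\]
In units of $\log n$, these are the largest of $n^z$ $Q$-scores and the smallest of $n^z$ $P$-scores (Lemma~\ref{l:est}). Our results involve three quantities:
\begin{align*}
J&=-2\Psi(1/2),\\
\Do&=\inf_{0\le\tau\le\rho}\big[\theta^-(\kappa+\tau)-\theta^+(\sigma+\rho-\tau)\big],\\
\Da(\xi)&=\theta^-(\kappa+\rho-\xi)-\theta^+(\sigma+\rho-\xi),\qquad 0\le\xi\le\min\{\sigma,\kappa+\rho\}.
\end{align*}
Here $J$ is a normalized R\'enyi divergence of order $1/2$. The margin $\Da:=\Da(0)$ compares the weakest member of any community with the strongest attachment of an isolated node to any community. The margin $\Do$ makes this comparison within one community at a time. By monotonicity, $\Da\le\Do$, with equality if $\rho=0$.

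\subsection{Problems}
An estimator, possibly randomized, knows $r,k,P,Q$ and outputs a set $\hat O(\A)$ of $s$ nodes. Its error is $\err=|O^*\setminus\hat O|=|\hat O\setminus O^*|$.

\begin{definition}
\emph{Support recovery} is possible if some estimator has $\PP(\hat O=O^*)\to1$. It is impossible if every estimator has $\PP(\hat O=O^*)\to0$. For \emph{exact recovery}, the target is instead $y^*$ up to a permutation of the labels in $[r]$.
\end{definition}

By symmetry among the nodes, the optimal success probability under the uniform prior is also the minimax one.

\section{Main Results}
Let $\Delta=\Da$ if $J<\kappa+\rho$, and let $\Delta=\Do$ if $J>\kappa+\rho$. We show that support recovery is possible if $x>\gamma$ and $\Delta>0$, and impossible if $x<\gamma$ or $\Delta<0$. Only cases of equality are left open.

\subsection{Lower Bounds}
\begin{thm}[Lower bound]\label{t:LB}
Support recovery is impossible in each of the following cases:
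\[
\text{(a) } x<\gamma;\qquad \text{(b) } \Do<0;\qquad \text{(c) } J<\kappa+\rho\ \text{ and }\ \Da<0.
\]
Exact recovery is impossible whenever $J<\kappa+\rho$.
\end{thm}

Condition (a) says that the data carry less information than the entropy of the partition. The entropy of $O^*$ can be as small as $\log n$, so (a) does not follow from the usual application of Fano's inequality. Case (c) is the new obstruction, and it has a quantitative form.

\begin{thm}[Lower bound on the number of errors]\label{t:chain}
Suppose $J<\kappa+\rho$ and $\Da<0\le\Do$. Let $t=n^{\xi+o(1)}$ be an integer with $1\le t\le s$, and suppose $\Da(\xi)<0$. Then every estimator has $\err\ge(1-o_P(1))\,t$.
\end{thm}

Converses for exact recovery usually exhibit a better hypothesis obtained by moving one or two nodes. Here no bounded number of moves is enough as $J$ approaches $\kappa+\rho$ with $\Do$ bounded away from zero.

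\begin{prop}[Long chains are necessary]\label{p:local}
Suppose $J<\kappa+\rho$ and $\Do>0$. Fix $\ell<\Do/(2(\kappa+\rho-J))$. W.h.p., every $y$ that differs from $y^*$ in at most $\ell$ nodes and has $O(y)\ne O^*$ satisfies $\Lk(y)\le n^{-c}\Lk(y^*)$.
\end{prop}

\subsection{Upper Bound}
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.} \textbf{Input:} the tensor $\A$. \textbf{Output:} a set $\hat O$ of $s$ nodes.
\begin{enumerate}
\item Call a $(k-1)$-set $T$ \emph{heavy} if $L(T)\ge\binom{k-1}{m}I-(k/m)^{2/3}\log n$. Join two heavy sets if they share more than $k/2$ nodes. Number the connected components $1,\dots,r$.
\item For each node $v$ and each $a\in[r]$, let $T_{v,a}$ be the lexicographically first set in component $a$ that avoids $v$. Put $\hat W(v,a)=\sum_{e\subseteq T_{v,a},\,|e|=m-1}L_{e\cup\{v\}}$ and $\hat W(v,r+1)=0$.
\item \emph{Ranking rule:} output the $s$ nodes with the smallest $\max_{a\le r}\hat W(v,a)$.\\
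\emph{Assignment rule:} output $O(\hat y)$, where $\hat y$ maximizes $\sum_v\hat W(v,y_v)$ over $y\in Y$.
\end{enumerate}
If step 1 or 2 cannot be carried out, the output is arbitrary.}}

\begin{thm}[Upper bound]\label{t:UB}
Suppose $x>\gamma$.
\begin{itemize}
\item[(a)] If $\Da(\xi)>0$, the ranking rule has $\err<n^\xi$ w.h.p. In particular, support recovery is possible if $\Da>0$.
\item[(b)] If $J>\kappa+\rho$ and $\Do>0$, the assignment rule achieves support recovery, and $\hat y$ achieves exact recovery.
\end{itemize}
\end{thm}

In the setting of Theorem~\ref{t:chain}, $\Da(\xi)$ is strictly increasing (Lemma~\ref{l:margin}). So if also $x>\gamma$, the optimal error is $n^{\xi^*+o(1)}$ with $\xi^*=\sup\{\xi\le\sigma:\Da(\xi)<0\}$.

For binary weights with $|p-q|=o(q(1-q))$, Taylor expansion gives $I\sim(p-q)^2/(2q(1-q))$ and $\Psi(\lambda)=x\lambda(\lambda-1)$. Then $J=x/2$ and $\theta^\pm(z)=\pm(2\sqrt{xz}-x)$. Substituting these into Theorems~\ref{t:LB} and \ref{t:UB} gives the following.

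\begin{cor}[Weak binary signals]\label{c:median}
Let $P=\mathrm{Ber}(p)$ and $Q=\mathrm{Ber}(q)$ with $|p-q|=o(q(1-q))$. Put
\[
\xo=\max_{0\le\tau\le\rho}(\sqrt{\kappa+\tau}+\sqrt{\sigma+\rho-\tau})^2,\qquad \xc=2(\kappa+\rho),\qquad \xa=(\sqrt{\kappa+\rho}+\sqrt{\sigma+\rho})^2 .
\]
The threshold in $x$ is $\max\{\gamma,\operatorname{median}(\xo,\xc,\xa)\}$ for support recovery, and $\max\{\gamma,\xo,\xc\}$ for exact recovery.
\end{cor}

Thus the maximum that replaces the median for exact recovery runs over its first two arguments only. In the following cases we take $\gamma<2$.
\begin{itemize}
\item \textbf{A gap between the two problems.} The support threshold is strictly smaller exactly when $\sigma+\rho<3-2\sqrt2\approx0.172$.
\item \textbf{A plateau.} If $\kappa>1/2$ and $3-2\sqrt2<\sigma+\rho<(\sqrt2-\sqrt\kappa)^2$, the threshold equals $2$, independently of $r$ and $s$. The optimal error is $0$ for $x>2$. As $x\uparrow2$, its exponent $\xi^*$ tends to $\min\{\sigma,\,1-(2+\kappa-\sigma)^2/8\}$, which is positive if $\sigma>0$.
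\item \textbf{From all to nothing.} Let $(\rho,\kappa,\sigma)=(\frac15,\frac45,\frac1{20})$ and $m\le9$. For $x>2$, every isolated node is found. For $1.95\le x<2$, Theorem~\ref{t:chain} applies with $t=s$, because $\xo<1.95$ and $(\sqrt{0.95}+\sqrt{0.2})^2>2$. So every estimator finds only $o_P(s)$ isolated nodes. The same holds for smaller $x$, since resampling weights from $Q$ at random lowers $x$. Yet step 1 of Algorithm 1 recovers all but $o(k)$ nodes of every community as soon as $x>m/5$.
\item \textbf{A single isolated node.} The threshold is $\max\{\gamma,\min\{(1+\sqrt\rho)^2,2\}\}$.
\end{itemize}

The gap also occurs in sparse hypergraphs. Fix $m,r,s$ and distinct $c_p,c_q>0$, and let $p=c_p\log n/D$ and $q=c_q\log n/D$. The support threshold is then $-\Psi'(0)=c_p-c_q-c_q\log(c_p/c_q)=1$. Exact recovery has the more demanding threshold $J=(\sqrt{c_p}-\sqrt{c_q})^2=1$.

Finally, the binary thresholds are minimax over all weight laws on $[0,1]$ with means $p$ and $q$, which is the class studied in \cite{LKH}. Indeed, replacing each $\A_e$ by a $\mathrm{Ber}(\A_e)$ variable produces the binary model.

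\subsection{Comparison to the literature}
In our normalization, the sufficient condition of \cite{LKH} has the form $x\ge Cm$, and their necessary condition has the form $x\ge c\gamma$. Both concern exact recovery, and neither distinguishes $s=1$ from $s=\sqrt n$. For $\rho=0$ and $\sigma=1$, our conditions take the same form as the one-community thresholds of \cite{HWX,YS}. The swap behind Theorem~\ref{t:LB}(b) and the two-stage design of Algorithm 1 follow \cite{HWX}, and step 2 is a leave-one-out refinement as in \cite{GMZZ}. The condition $J>\kappa+\rho$ is the familiar one of \cite{ABH,ZZ,KBG}, and we treat exact recovery only for comparison. \cite{AS} determined which unions of communities can be recovered when there are boundedly many classes of linear size. That setting has $\Da=\Do$, so it has no plateau.

The closest mechanism appears in planted matching. \cite{DWXY} used long alternating cycles for a converse. \cite{DCK} studied Gaussian matchings with unmatched vertices, and found a jump in the number of wrong pairs caused by long cycles. Our cycle decomposition is borrowed from this line of work. Both papers estimate the matching itself. Estimating $O^*$ requires comparing sums of likelihoods over all partitions with a given support, so exhibiting a better hypothesis does not suffice. We are not aware of an earlier sharp threshold for this problem with many communities or sublinearly many isolated nodes.

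\section{Proofs}
We prove Theorem~\ref{t:chain} here. The other results, including the next two lemmas, are proved in the appendix. Put
\[
\theta_*=\Psi'(\tfrac12),\qquad \alpha=-\tfrac12\theta_*-\Psi(\tfrac12),\qquad \beta=\tfrac12\theta_*-\Psi(\tfrac12),\qquad \eps=\kappa+\rho-J,
\]
so that $\alpha+\beta=J$.

\begin{lemma}\label{l:est}
\begin{itemize}
\item[(a)] We have $k/m\to\infty$ and $\chi^2(P|Q)\le CI$. Under $P$ and under $Q$, $|\E L|\le CI$, and $\log\E e^{\lambda(L-\E L)}\le C\lambda^2I$ for $\lambda$ in any bounded set. The function $\Psi$ is strictly convex and continuously differentiable, and $\alpha,\beta>0$.
\item[(b)] Fix $\delta>0$. A sum $\sum c_eL_e$ over $o(D)$ given hyperedges, with bounded coefficients, exceeds $\delta\log n$ in absolute value with probability $n^{-\omega(1)}$.
\item[(c)] The largest of $n^{z+o(1)}$ i.i.d.\ $Q$-scores is $(\theta^+(z)+o_P(1))\log n$. The smallest of $n^{z+o(1)}$ i.i.d.\ $P$-scores is $(\theta^-(z)+o_P(1))\log n$.
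\item[(d)] For scores of a given length there is an interval $[w_-,w_+]$ with $w_\pm=(\theta_*+o(1))\log n$ and the following properties. For a $Q$-score, both $[w_-,w_+]$ and $[w_-,\infty)$ have probability $n^{-\beta+o(1)}$. For a $P$-score, both $[w_-,w_+]$ and $(-\infty,w_+]$ have probability $n^{-\alpha+o(1)}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:margin}
\begin{itemize}
\item[(a)] The infimum defining $\theta^+(z)$ can be restricted to $\lambda<1/2$ if $z<\beta$, and to $\lambda>1/2$ if $z>\beta$. On $0<z<\beta$ it is attained, and $\theta^+$ is strictly increasing. The same holds for $-\theta^-$ with $\alpha$ in place of $\beta$.
\item[(b)] If $\eps>0$ and $\Do\ge0$, then $\beta>\sigma+\rho$ and $\alpha<\kappa$.
\item[(c)] If $\Do>0$ and $J\le\kappa+\sigma+\rho$, then either $\beta>\sigma+\rho$ and $\alpha<\kappa$, or $\alpha>\kappa+\rho$ and $\beta<\sigma$.
\end{itemize}
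\end{lemma}

\subsection{Proof of Theorem~\ref{t:chain}}\label{s:chain}
Steps 1 and 2 use only Assumption~\ref{as}, and we will use them again in the appendix.

\paragraph{Step 1: independent scores.}
Let $k'=2\lceil k/(m\log k)\rceil=n^{\kappa+o(1)}$. For each $a\in[r]$, reveal to the estimator a uniformly random set $K_a\subset C_a^*$ of $k-k'$ \emph{anchors}. All other nodes are \emph{free}. Given the anchors, $y^*$ is uniform on the set $Y_0$ of hypotheses that agree with them. For free $v$ put
\[
W(v,a)=\sum_{e\subseteq K_a,\,|e|=m-1}L_{e\cup\{v\}},\qquad W(v,r+1)=0 .
\]
The number $D'$ of terms satisfies $1-D'/D\le k'm/(k-1)\to0$. Given $y^*$, these variables are independent. For $a\le r$, $W(v,a)$ is a $P$-score if $a=y_v^*$ and a $Q$-score otherwise. We call $W(v,y_v^*)$ the \emph{own score} of a member $v$.

If $y'\in Y_0$ differs from $y^*$ in boundedly many nodes, then
\begin{equation}\label{e:lin}
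\log\frac{\Lk(y')}{\Lk(y^*)}=\sum_{v\text{ free}}\big[W(v,y'_v)-W(v,y^*_v)\big]+\mathrm{rem}(y').
\end{equation}
Here $\mathrm{rem}(y')$ is a signed sum of $L_e$ over $O(D-D')$ hyperedges, each containing at least two free nodes. It is therefore independent of all the scores, and it is $o_P(\log n)$ by Lemma~\ref{l:est}(b).

\paragraph{Step 2: a switching inequality.}
Write $y\to_{u,v}y'$ if $u\in O(y)$, $v\notin O(y)$ and $O(y')=(O(y)\setminus\{u\})\cup\{v\}$. Let $\omega(y,y')\ge0$ be weights on $Y_0\times Y_0$, which may depend on $\A$ and the anchors, such that
\begin{equation}\label{e:w}
\sum_{y:\ y\to_{u,v}y'}\omega(y,y')\le1\qquad\text{for all }y',u,v .
\end{equation}
Let $R(u,v)=\sum_{y':\,y^*\to_{u,v}y'}\omega(y^*,y')\Lk(y')/\Lk(y^*)$. Then every estimator and every integer $t\ge1$ satisfy
\begin{equation}\label{e:switch}
\E\Big[\mathbb I_{\{\err<t\}}\sum_{u\in O^*\cap\hat O}\ \sum_{v\notin O^*\cup\hat O}R(u,v)\Big]\le t^2 .
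\end{equation}
To see this, write the left side as $|Y_0|^{-1}\E_\QQ\sum_{y'}\Lk(y')\sum_{u,v,y}\omega(y,y')$, where the inner sum keeps the constraints in \eqref{e:switch} with $y$ in place of $y^*$. In each term, $u\in\hat O\setminus O(y')$ and $v\in O(y')\setminus\hat O$. Both sets have size $|O(y)\setminus\hat O|+1\le t$. By \eqref{e:w} the inner sum is at most $t^2$, and $\E_\QQ\Lk(y')=1$.

\paragraph{Step 3: chains.}
Now assume the hypotheses of the theorem. Since $\Da<\Do$, we have $\rho>0$. Lemma~\ref{l:margin}(b) gives $\sigma+\rho<\beta<\kappa+\rho$. Fix an integer $j$ with $j\eps>\rho$. Put $\theta_1=\theta^+(\sigma+\rho-\xi)$, and fix $\theta$ with $\theta^-(\kappa+\rho-\xi)<\theta<\theta_1$.

A free node is \emph{torn} between communities $a\ne b$ if its scores for $a$ and $b$ lie in $[w_-,w_+]$ and its scores for all other communities are below $w_-$. Let $H$ be the undirected multigraph on $[r]$ with one edge for each torn node. It is determined by $\A$ and the anchors. Let $U(a,b)$ be the number of paths in $H$ from $a$ to $b$ with $j$ edges and distinct vertices.

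Consider such a path, with vertices $a=a_0,\dots,a_j=b$ and edges given by nodes $z_1,\dots,z_j$. It is a \emph{chain} for $y$ if $y_{z_i}=a_{i-1}$ for all $i$. Given a chain, a node $u\in O(y)$ and a free node $v\in C_b(y)$, form $y'\in Y_0$ by the moves
\[
u\mapsto a_0,\qquad z_i\mapsto a_i\quad(1\le i\le j),\qquad v\mapsto r+1 .
\]
If $W(v,b)\le\theta\log n$, set
\[
\omega(y,y')=\frac{e^{W(v,b)}}{\Sigma_v\,U(a,b)},\qquad \Sigma_v=\sum_{b'\le r}e^{W(v,b')}\,\mathbb I_{\{W(v,b')\le\theta\log n\}} .
\]
All other weights are zero. Given $(y',u,v)$, we know $a=y'_u$, and $y$ is determined by $b$ and the path. Hence \eqref{e:w} holds.

\paragraph{Step 4: chains cost almost nothing.}
Condition on $y^*$. Split the free members of each community into a first and a second half. Form $t$ disjoint groups of $\lfloor s/t\rfloor$ isolated nodes, and $2t$ disjoint groups of $\lfloor rk'/(4t)\rfloor$ first-half members. In each isolated group, choose the pair $(u,a)$ with $a\le r$ that maximizes $W(u,a)$. In each member group, choose the node $v$ with the smallest own score. Break ties at random, and call the chosen nodes \emph{champions}.

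Fix one group of each kind, with champions $u$ and $v$, and let $b=y_v^*$. We claim that
\begin{equation}\label{e:R}
R(u,v)\ge n^c\quad\text{w.h.p., uniformly over the two groups.}
\end{equation}
By Lemma~\ref{l:est}(c), w.h.p.\ $W(u,a)\ge(\theta_1-o(1))\log n$ and $W(v,b)\le\theta\log n$. The label $a$ is uniform and independent of all members' scores, so $a\ne b$ w.h.p. We need three more estimates.

\emph{The normalizer $\Sigma_v$.} Since $0<\rho\le\sigma+\rho-\xi<\beta$, Lemma~\ref{l:margin}(a) gives $\lambda\in(0,\frac12)$ with $\rho+\Psi(\lambda)\le\lambda\theta_1$. The scores of $v$ for other communities played no part in choosing $v$. Their contribution to $\Sigma_v$ therefore has mean at most $n^{\rho+\Psi(\lambda)+(1-\lambda)\theta+o(1)}$. The own score contributes at most $n^\theta$. So w.h.p.
\[
\Sigma_v\le n^{\theta_2+o(1)},\qquad \theta_2=\lambda\theta_1+(1-\lambda)\theta<\theta_1 .
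\]

\emph{The number of paths.} We use Lemma~\ref{l:est}(d). Since $\beta>\sigma+\rho$, w.h.p.\ no isolated node is torn. Since $\beta>\rho$, a free member is torn between its own community and a given other one with probability $\pi=n^{-J+o(1)}$.

Let $H^\circ$ be the part of $H$ formed by members. A torn member has its own score at most $w_+$. Thus the degree of a vertex in $H^\circ$ is a sum of independent indicators, with mean at most
\[
(k'\cdot r+rk')\,n^{-\alpha-\beta+o(1)}=n^{\eps+o(1)} .
\]
The two terms count members of that community and of the other communities. By Chernoff's bound, w.h.p.\ all degrees are at most $n^{\eps+o(1)}$. Then at most $n^{j\eps+o(1)}$ paths of length $j$ end at $b$. Since $a$ is uniform and independent of $(H^\circ,b)$, Markov's inequality gives
\[
U(a,b)\le n^{j\eps-\rho+o(1)}\quad\text{w.h.p.}
\]

\emph{The number of chains.} Let $F$ count the chains for $y^*$ from $a$ to $b$ that use only second-half nodes. The scores of these nodes are independent of $(a,b)$. Given $a\ne b$,
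\[
\E F=(1+o(1))\,r^{j-1}(k'\pi/2)^j=n^{j\eps-\rho+o(1)}\to\infty .
\]
Call a node together with its target community a \emph{link}. Two potential chains that give one node different targets cannot both occur. Otherwise, if they share $i$ links, both occur with probability $\pi^{2j-i}$. For $i<j$, any $i$ links of a chain touch at least $i$ of its inner vertices. Hence at most $Cr^{j-1-i}(k'/2)^{j-i}$ potential chains share $i$ links with a given one, and
\[
\frac{\operatorname{Var}F}{(\E F)^2}\le\frac1{\E F}+C\sum_{i=1}^{j-1}(rk'\pi/2)^{-i}\to0,
\]
because $rk'\pi=n^{\eps+o(1)}$. So $F\ge n^{j\eps-\rho-o(1)}$ w.h.p.

We now combine the estimates. Each $z_i$ contributes at least $w_--w_+=-o(\log n)$ to \eqref{e:lin}. The remainders are independent of the scores, so by Markov's inequality, w.h.p.\ at least $F/2$ of the chains have remainder at least $-o(\log n)$. Therefore w.h.p.
\[
R(u,v)\ge\frac F2\cdot\frac{e^{W(v,b)}}{\Sigma_v\,U(a,b)}\cdot e^{W(u,a)-W(v,b)}\,n^{-o(1)}\ge n^{\theta_1-\theta_2-o(1)} .
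\]
This proves \eqref{e:R}.

\paragraph{Step 5: conclusion.}
Let $X$ be the number of isolated champions in $\hat O$. Let $X'$ be the number of champion pairs with $R(u,v)<n^c$, so that $\E X'=o(t^2)$. If $\err<t$, at least $t$ member champions lie outside $\hat O$, and the double sum in \eqref{e:switch} is at least $n^c(tX-X')$. Hence
\[
\E\big[X\,\mathbb I_{\{\err<t\}}\big]\le tn^{-c}+\E X'/t=o(t).
\]
Since $\err\ge t-X$, the theorem follows. \qed

\section{Future work}
Our results leave out the boundary cases, unbounded likelihood ratios such as $p=1$, and orders $m$ too large for Assumption~\ref{as}. The critical window on the plateau is of particular interest, since the chains there should have growing length. One could also ask how the plateau changes when the community sizes are known only approximately. Finally, steps 2 and 3 of Algorithm 1 are simple once approximate communities are available, and it is natural to ask when step 1 can be made efficient.

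\appendix
\section{Detailed Proofs}
\subsection{Proof of Lemma~\ref{l:est}}
(a) Since $I\le B$, we have $D\to\infty$ and so $k\to\infty$. If $k/m$ were bounded along a subsequence, then $m\to\infty$ and $k=o(\log n)$ along it, giving $\gamma=\infty$.

On $[-B,B]$, the functions $ze^z-e^z+1$, $e^z-1-z$ and $(e^z-1)^2$ are all comparable to $z^2$. So $I$, $-\E_QL$ and $\chi^2(P|Q)$ are all comparable to $\E_QL^2$. The exponential is bi-Lipschitz on $[-B,B]$, so $\operatorname{Var}_QL\asymp\operatorname{Var}_Qe^L=\chi^2(P|Q)$. A bounded change of density changes variances by bounded factors. Hence the second derivative of $\log\E_Qe^{\lambda L}$, which is a tilted variance, lies between $cI$ and $CI$ on bounded sets.

This gives the moment bounds. It also shows that $\Psi$ is strictly convex with a locally Lipschitz derivative. Finally $\alpha,\beta>0$ because $\Psi(0)=\Psi(1)=0$.

(b) By (a) and Chernoff's bound, the probability is at most $2n^{-\lambda\delta+o(1)}$ for every fixed $\lambda>0$.

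(c) Let $W$ be a $Q$-score and $\Psi^*(\theta)=\sup_\lambda(\lambda\theta-\Psi(\lambda))$. Since $\Psi$ is finite and differentiable, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives
\begin{equation}\label{e:GE}
\PP(|W/\log n-\theta|<\delta)\ge n^{-\Psi^*(\theta)-o(1)}\qquad\text{for all fixed $\theta$ and $\delta>0$.}
\end{equation}
The upper bound on the maximum is Chernoff's bound. For $z=0$, the lower bound follows from Chebyshev's inequality, as $\theta^+(0)=\Psi'(0)$. For $z>0$, we have $\theta^+(z)>\Psi'(0)$, $\Psi^*(\theta^+(z))\le z$ and $\Psi^*(\Psi'(0))=0$. By convexity, $\Psi^*<z$ strictly between these two points, and \eqref{e:GE} gives the lower bound. For $P$-scores, apply the same argument to $-W$, with $\Psi(1-\lambda)$ in place of $\Psi(\lambda)$.

(d) We have $\Psi^*(\theta_*)=\beta$. Let $\delta\to0$ slowly in \eqref{e:GE} to get the lower bound under $Q$. The law of a $P$-score has density $e^W$ with respect to that of a $Q$-score, and $\alpha=\beta-\theta_*$. This gives the lower bound under $P$. The upper bounds are Chernoff's bound with $\lambda=1/2$. \qed

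\subsection{Proof of Lemma~\ref{l:margin}}
The derivative of $(z+\Psi(\lambda))/\lambda$ has the sign of $\lambda\Psi'(\lambda)-\Psi(\lambda)-z$. The function $\lambda\Psi'(\lambda)-\Psi(\lambda)$ is continuous and strictly increasing on $\lambda\ge0$. It equals $0$ at $0$ and $\beta$ at $1/2$. This proves (a) for $\theta^+$, and the proof for $\theta^-$ is the same. It also shows that $\theta^+(\beta)=\theta^-(\alpha)=\theta_*$, and that $\theta^-(z)<\theta_*$ for $z>\alpha$.

Suppose $\beta\le\sigma+\rho$, and let $\tau=\min\{\rho,\sigma+\rho-\beta\}$. Then $\theta^+(\sigma+\rho-\tau)\ge\theta_*$. If $\eps>0$, then $\kappa+\tau\ge\kappa+\rho-\beta>\alpha$, so $\Do<0$. If $\alpha\le\kappa+\rho$ and $J\le\kappa+\sigma+\rho$, then $\kappa+\tau\ge\alpha$, so $\Do\le0$. Parts (b) and (c) follow by contraposition and $\alpha+\beta=J$. \qed

\subsection{A bound on all candidate communities}
Let $\Lambda=(k/m)\log n$. Then $k+\log n=o(\Lambda)$, and $\binom KmI=(x+o(1))\Lambda$ for $K\in\{k-1,k\}$. Let $w(T)$ be the fraction of the $m$-subsets of $T$ that are planted under $y^*$.

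\begin{lemma}\label{l:scan}
Fix $y^*$ and $K\in\{k-1,k\}$. Let $\mathcal V$ be a set containing all members, with $m\log(|\mathcal V|/k)/\log n\to\gamma'$. Then
\[
\Xi=\sum_{T\subseteq\mathcal V,\,|T|=K}\exp\Big(L(T)-\Lambda\big[w(T)x+(1-w(T))\gamma'\big]\Big)
\]
satisfies $\E\log_+\Xi=o(\Lambda)$.
\end{lemma}

\begin{proof}
Fix $\zeta\in(0,1)$. Constants below do not depend on $\zeta$. The \emph{core} of $T$ is the union of the sets $T\cap C_a^*$, $a\le r$, of size at least $\zeta K$. There are at most $(1+r2^k)^{1/\zeta}=e^{o(\Lambda)}$ cores.

Fix a core of size $\tau K$ that contains $w_1\binom Km$ planted hyperedges, and let $L_1$ be the sum of $L_e$ over them. Then $w_1\le\tau$. Since $\binom{i}{m}/\binom Km\le(i/K)^2$, every $T$ with this core has $w_1\le w(T)\le w_1+\zeta$. By $\binom{|\mathcal V|}{i}\le(|\mathcal V|/k)^ie^k$, there are at most $e^{((1-\tau)\gamma'+o(1))\Lambda}$ such sets $T$.

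For each of them, $\E e^{L(T)-L_1}\le e^{C\zeta\Lambda}$, because $\E_Qe^L=1$ and $\E_Pe^L\le e^{CI}$. So this core contributes $e^{L_1-w_1x\Lambda}\,\Xi'$ to $\Xi$, where $\Xi'$ is independent of $L_1$ and $\E\Xi'\le e^{(C\zeta+o(1))\Lambda}$. By Lemma~\ref{l:est}(a), $\E e^{\zeta(L_1-w_1x\Lambda)}\le e^{(C\zeta^2+o(1))\Lambda}$.

The function $z^\zeta$ is subadditive and concave, so $\E\Xi^\zeta\le e^{(C\zeta^2+o(1))\Lambda}$. Hence
\[
\E\log_+\Xi\le\zeta^{-1}\log(1+\E\Xi^\zeta)\le(C\zeta+o(1))\Lambda .
\]
Now let $\zeta\to0$.
\end{proof}

This proof uses only $|L|\le B$ and the limit $x$ from the weight laws. It applies to weights in any measurable space.

\subsection{Proof of Theorem~\ref{t:LB}}
We use the following fact twice. If the posterior probability of the true value of a parameter is $o_P(1)$, then every estimator of it succeeds with probability $o(1)$. Indeed, the probability of guessing correctly a value of posterior mass at most $\delta$ is at most $\delta$.

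\paragraph{Part (a).}
Pass to a subsequence along which $m\log r/\log n\to\gamma_0\le\gamma$. Let $\mathcal Z_O=\sum_{y:\,O(y)=O}\Lk(y)$. Apply Lemma~\ref{l:scan} with $K=k$ and $\mathcal V=[n]\setminus O^*$. This gives
\begin{equation}\label{e:Z}
\mathcal Z_{O^*}\le\Big(\sum_{T\subseteq\mathcal V,\,|T|=k}e^{L(T)}\Big)^r\le\Xi^re^{r\Lambda\max\{x,\gamma_0\}} .
\end{equation}

\emph{Case 1: $\gamma_0<\gamma$.} The density of $\A$ with respect to $\QQ$ is $|Y|^{-1}\sum_y\Lk(y)$, and it is below $1/n$ with probability at most $1/n$. Also $|Y|\ge(n/(ek))^{rk}=e^{(\gamma-o(1))r\Lambda}$. By \eqref{e:Z}, the posterior probability $\mathcal Z_{O^*}/\sum_y\Lk(y)$ of $O^*$ is $o_P(1)$.

\emph{Case 2: $\gamma_0=\gamma$.} Let $\PP_O$ be the law of $\A$ given $O^*=O$, and let $S=[n]\setminus O$. We will show that exchanging one member with one isolated node changes this law by only $o(\log n)$ in relative entropy.

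There are at least $(r/e)^{rk}=e^{(\gamma-o(1))r\Lambda}$ hypotheses with $O(y)=O$. So \eqref{e:Z} gives $\KL(\PP_O|\QQ)=o(r\Lambda)$.

We localize this bound by comparing with a slightly stronger signal, as in proofs of all-or-nothing transitions \cite{NZ}. Fix $\eta\in(0,1)$ with $(1+\eta)x<\gamma$. Give each hyperedge a second, conditionally independent weight with probability $\eta$, and a blank symbol otherwise. The enlarged model has log-likelihood ratio bounded by $2B$ and parameter $(1+\eta)x$. So its relative entropy from its own null law is also $o(r\Lambda)$.

Let $g_e=\PP_O(e\text{ is planted}\mid\A)$, and let $d(g)=\KL(gP+(1-g)Q\,|\,Q)$, a convex function. Reveal $\A$ and then the extra observations one at a time. By the chain rule and Jensen's inequality, the relative entropy of the enlarged model is at least $\eta\sum_e\E d(g_e)$. By symmetry, each $v\in S$ therefore satisfies
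\begin{equation}\label{e:node}
\sum_{e\ni v}\E d(g_e)=\frac m{rk}\,o(r\Lambda)=o(\log n).
\end{equation}

Condition on the weights inside $S\setminus\{v\}$. Let $\nu$ be the conditional law of the weights of the hyperedges $e$ with $v\in e\subseteq S$. Let $\nu_0$ be the product of copies of $Q$ on these hyperedges. Put $K_+=\KL(\nu|\nu_0)$ and $K_-=\KL(\nu_0|\nu)$. The chain rule, Jensen's inequality and \eqref{e:node} give $\E K_+=o(\log n)$.

We bound $K_-$ by Herbst's argument. The density $Z=d\nu/d\nu_0$ is a mixture of products $\prod_{e\in\mathcal E}e^{L_e}$, over sets $\mathcal E$ of exactly $D$ hyperedges. For each $e$ we can write $Z=Z_e(1+h_e(e^{L_e}-1))$, where $Z_e$ and $h_e\in[0,1]$ do not depend on $\A_e$. Let $\tilde h_e$ be the share of $Z$ contributed by the sets $\mathcal E\ni e$. Then $h_e\le e^{2B}\tilde h_e$ and $\sum_e\tilde h_e=D$.

Work under $\nu_0$, and let $\operatorname{Ent}G=\E G\log G-\E G\log\E G$. A subscript $e$ means that only $\A_e$ is averaged. We use $\operatorname{Ent}G\le\sum_e\E\operatorname{Ent}_eG$ \cite[Chapter 4]{BLM} and $\operatorname{Ent}_eG\le\operatorname{Var}_eG/\E_eG$. For $0<\lambda\le1$,
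\[
\operatorname{Ent}_eZ^\lambda\le C\lambda^2h_e^2\,\chi^2(P|Q)\,Z_e^\lambda\le C\lambda^2I\,\E_e[\tilde h_eZ^\lambda].
\]
Summing gives $\operatorname{Ent}Z^\lambda\le C\lambda^2DI\,\E Z^\lambda$. For $\phi(\lambda)=\log\E_{\nu_0}Z^\lambda$, this says that $(\phi(\lambda)/\lambda)'\le CDI$. Since $\phi'(0)=-K_-$, we get $\phi(\lambda)\le-\lambda K_-+C\lambda^2DI$.

On the other hand, $\phi$ is convex with $\phi(1)=0$ and $\phi'(1)=K_+$, so $\phi(\lambda)\ge-K_+$. Therefore
\[
K_-\le K_+/\lambda+C\lambda DI .
\]
Taking expectations and letting $\lambda\to0$ slowly gives $\E K_-=o(\log n)$.

Now let $u\in O$ and $O'=(O\setminus\{u\})\cup\{v\}$. The weights inside $S\setminus\{v\}$ have the same law under $\PP_O$ and $\PP_{O'}$. Given them, the weights joining $v$ and $u$ to $S\setminus\{v\}$ have law $\nu\otimes\nu_0$ under $\PP_O$, and $\nu_0\otimes\nu$ under $\PP_{O'}$. All other weights are independent with law $Q$. Hence
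\[
\KL(\PP_{O'}|\PP_O)=\E K_++\E K_-=o(\log n).
\]
Each $O$ has $rks\ge n-1$ such neighbors $O'$. By Fano's inequality, the success probability averaged over them is at most $(o(\log n)+\log2)/\log(n-1)\to0$. Averaging over $O$ completes part (a).

\paragraph{Part (b).}
Use the anchors of Section~\ref{s:chain}. Choose $\tau\in[0,\rho]$ with $\theta^-(\kappa+\tau)<\theta^+(\sigma+\rho-\tau)$. Form $n^{\rho-\tau+o(1)}$ disjoint blocks of $n^{\tau+o(1)}$ communities each. In each block, mark the community of the free member with the smallest own score. Among isolated nodes $u$ and marked communities $a$, maximize $W(u,a)$, breaking ties at random. Let $v$ be the member that caused $a$ to be marked.

The winning block is uniform and independent of the members' scores. So Lemma~\ref{l:est}(c) gives $W(u,a)-W(v,a)\ge2c\log n$ w.h.p. Let $\omega(y,y')=1$ if $y'$ is obtained from $y$ by exchanging one isolated node with one free member, and $0$ otherwise. Then \eqref{e:w} holds, and $R(u,v)\ge n^c$ w.h.p.\ by \eqref{e:lin}. Inequality \eqref{e:switch} with $t=1$ gives $\PP(\hat O=O^*)\le n^{-c}+o(1)$.

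\paragraph{Part (c).}
If $\Do<0$, use part (b). Otherwise use Theorem~\ref{t:chain} with $t=1$.

\paragraph{Exact recovery.}
Let $\eps>0$. By part (b) we may assume $\Do\ge0$, so $\alpha<\kappa$. Fix $0<\delta'<\min\{\kappa-\alpha,\eps\}$. Call a free member \emph{weak} if its own score is at most $(\theta_*-\delta)\log n$. Since $\Psi^*$ is continuous at $\theta_*$, \eqref{e:GE} and a change of measure show that this has probability at least $n^{-\alpha-\delta'}$ for small fixed $\delta>0$. So w.h.p.\ each community has at least $n^{\kappa-\alpha-\delta'-o(1)}$ weak members.

Condition on the own scores. Write $a\Rightarrow b$ if some weak member $v$ of $a$ has $W(v,b)\ge w_-$. These events are independent over ordered pairs. Each has probability at least $1-\exp(-n^{\eps-\delta'-\rho-o(1)})$. If $\eps-\delta'>\rho$, a fixed pair has $a\Rightarrow b$ and $b\Rightarrow a$ w.h.p. Otherwise the expected number of such pairs is at least $n^{2(\eps-\delta')-o(1)}$, so again one exists w.h.p.

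By \eqref{e:lin}, exchanging the two corresponding members multiplies the likelihood by at least $n^{2\delta-o(1)}$ w.h.p. So the posterior probability of $y^*$, given $\A$ and the anchors, is $o_P(1)$. The anchors fix the labels of the communities, so exact recovery is impossible. \qed

\subsection{Proof of Theorem~\ref{t:UB}}
Fix $y^*$. Define the ideal scores
\[
W^\circ(v,a)=\sum_{e\subseteq C_a^*\setminus\{v\},\,|e|=m-1}L_{e\cup\{v\}},\qquad W^\circ(v,r+1)=0 .
\]
For $a\le r$, this is a $P$-score if $a=y_v^*$ and a $Q$-score otherwise.

\begin{lemma}\label{l:approx}
If $x>\gamma$, then w.h.p.\ steps 1 and 2 of Algorithm 1 can be carried out. After relabeling, every set in component $a$ differs from $C_a^*$ in $o(k/m)$ nodes, and $\max_{v,a}|\hat W(v,a)-W^\circ(v,a)|=o_P(\log n)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:est}(a), a $(k-1)$-subset of a community fails to be heavy with probability at most $\exp(-c(k/m)^{1/3}\log n)$. So w.h.p.\ all $rk$ of these subsets are heavy.

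Apply Lemma~\ref{l:scan} with $\mathcal V=[n]$. Every heavy $T$ satisfies $(1-w(T))(x-\gamma)\Lambda\le\log_+\Xi+o(\Lambda)$. So w.h.p.\ $w(T)=1-o(1)$ uniformly over heavy sets. Let $\tau_a=|T\cap C_a^*|/(k-1)$. Since $w(T)\le\sum_a\tau_a^m\le\max_a\tau_a$, some $\tau_a$ is $1-o(1)$. The other terms of the sum total $o(1)$, so $\tau_a^m=1-o(1)$. Thus there is a deterministic $\delta_n\to0$ such that w.h.p.\ each heavy $T$ has $|T\setminus C_a^*|\le\delta_nk/m$ for some $a$. The components therefore correspond to the communities, and each contains a set avoiding any given node.

Let $T'_{v,a}$ be the first heavy set $T$ that avoids $v$ and has $|T\setminus C_a^*|\le\delta_nk/m$. If there is none, use a fixed $(k-1)$-subset of $C_a^*\setminus\{v\}$. W.h.p.\ $T'_{v,a}=T_{v,a}$ for all $v,a$. Moreover, $T'_{v,a}$ is independent of the hyperedges containing $v$.

The sets $T'_{v,a}$ and $C_a^*\setminus\{v\}$ differ in $o(k/m)$ nodes. Each node lies in at most $\binom{k-1}{m-2}=O(Dm/k)$ of the $(m-1)$-subsets of either set. So the two scores differ in $o(D)$ terms. Lemma~\ref{l:est}(b) and a union bound over $(v,a)$ finish the proof.
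\end{proof}

For $y\in Y$, draw an arc from $y_v^*$ to $y_v$ for each moved node $v$. In-degrees equal out-degrees, so the arcs split into simple directed cycles on $[r+1]$. The \emph{gain} of a cycle is the sum of $W^\circ(v,y_v)-W^\circ(v,y_v^*)$ over its nodes.

\begin{lemma}\label{l:cycle}
Suppose $\Do>0$. Let $\Delta_0=2(J-\kappa-\sigma-\rho)$ if this is positive, and $\Delta_0=\Do$ otherwise. Fix $\delta>0$. W.h.p., for all $j$, every cycle that moves $j$ members has gain at most
\[
(2\eps j+\delta j)\log n\ \text{ if it avoids $r+1$},\qquad (2\eps(j-1)-\Delta_0+\delta j)\log n\ \text{ otherwise.}
\]
\end{lemma}

\begin{proof}
A simple cycle visits each community at most once, so its scores use disjoint hyperedges. The only exception is one shared edge when $m=j=2$, which changes the expectation below by a bounded factor. Each member that moves between communities contributes a factor $n^{-J+o(1)}$ to $\E e^{\mathrm{gain}/2}$. At most $(rk)^j$ cycles with $j$ members avoid $r+1$. So the sum of $\E e^{\mathrm{gain}/2}$ over them is at most $n^{(\eps+o(1))j}$. Markov's inequality and a sum over $j$ give the first bound.

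Put $G_a=\max_{u\in O^*}W^\circ(u,a)$ and $V_a=\min_{v\in C_a^*}W^\circ(v,a)$. Consider a cycle $r+1\to a_1\to\dots\to a_j\to r+1$. Its gain is at most $G_{a_1}-V_{a_j}$ plus the gains of the $j-1$ members that move between communities, and all these terms are independent. There are at most $r(rk)^{j-1}$ choices of these members and of $a_j$. It therefore suffices to show, for every $\delta'>0$, that
\begin{equation}\label{e:ends}
r\,\E e^{G_a/2}\,\E e^{-V_a/2}\le n^{-\Delta_0/2+\delta'+o(1)} .
\end{equation}
In \eqref{e:ends} we may truncate $G_a$ or $V_a$ at a level that w.h.p.\ is respected for all $a$.

If $J>\kappa+\sigma+\rho$, bound the maximum and minimum by sums. The left side of \eqref{e:ends} is then at most $n^{\rho+\sigma+\kappa-J+o(1)}$, as required.

Otherwise apply Lemma~\ref{l:margin}(c), and suppose first that $\beta>\sigma+\rho$ and $\alpha<\kappa$. Let $z=\theta^+(\sigma+\rho)+\delta'$. By Lemma~\ref{l:margin}(a), some $\lambda\in(0,\frac12)$ has $\sigma+\rho+\Psi(\lambda)<\lambda z$. So w.h.p.\ $G_a\le z\log n$ for all $a$, and
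\[
r\,\E\big[e^{G_a/2};\,G_a\le z\log n\big]\le n^{(1/2-\lambda)z+\sigma+\rho+\Psi(\lambda)+o(1)}\le n^{z/2}.
\]
By the same lemma and Jensen's inequality, a suitable $\lambda'>\frac12$ gives
\[
\E e^{-V_a/2}\le\big(n^{\kappa+\Psi(1-\lambda')+o(1)}\big)^{1/(2\lambda')}\le n^{(\delta'-\theta^-(\kappa))/2}.
\]
Since $\theta^-(\kappa)-\theta^+(\sigma+\rho)\ge\Do$, this proves \eqref{e:ends}.

If instead $\alpha>\kappa+\rho$ and $\beta<\sigma$, exchange the roles of $G_a$ and $-V_a$. That is, truncate $V_a$ from below at $(\theta^-(\kappa+\rho)-\delta')\log n$, apply Jensen's inequality to $G_a$, and use $\theta^-(\kappa+\rho)-\theta^+(\sigma)\ge\Do$.
\end{proof}

\paragraph{Part (a).}
Choose $\theta$ and $\delta>0$ with $\theta^+(\sigma+\rho-\xi)<\theta-\delta$ and $\theta+\delta<\theta^-(\kappa+\rho-\xi)$. Call a member \emph{bad} if its ideal own score is at most $(\theta+\delta)\log n$. Call an isolated node \emph{bad} if its ideal score for some community is at least $(\theta-\delta)\log n$. By Chernoff's bound, the expected number of bad nodes is at most $n^{\xi-c}$.

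By Lemma~\ref{l:approx}, w.h.p.\ every member that is not bad ranks above every isolated node that is not bad. Pair the nodes of $O^*\setminus\hat O$ with those of $\hat O\setminus O^*$. Each pair contains a bad node, so $\err<n^\xi$ w.h.p.

\paragraph{Part (b).}
Here $\eps<0$. By Lemma~\ref{l:cycle}, w.h.p.\ every cycle that moves $j$ members has gain at most $-cj\log n$. Such a cycle involves $2j$ community scores. By Lemma~\ref{l:approx}, its gain stays negative when $W^\circ$ is replaced by $\hat W$. Hence every $y\ne y^*$ has a smaller objective value than $y^*$. \qed

\subsection{Proof of Proposition~\ref{p:local}}
Here $\eps>0$ and $\Delta_0=\Do$. Since $O(y)\ne O^*$, some cycle of $y$ passes through $r+1$. By Lemma~\ref{l:cycle}, w.h.p.\ the total gain of every such $y$ is at most $((2\eps+\delta)\ell-\Do)\log n$.

The total gain and $\log(\Lk(y)/\Lk(y^*))$ give the same coefficient to every hyperedge with at most one moved node. Their difference therefore has $O(\binom{k-1}{m-2})=o(D)$ terms, with bounded coefficients. By Lemma~\ref{l:est}(b), w.h.p.\ it is at most $\delta\log n$ for all $n^{O(\ell)}$ choices of $y$. Since $2\eps\ell<\Do$, taking $\delta$ small proves the claim. \qed

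\end{document}
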